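# A short proof of the dominance theorem for semidefinite relaxations of maximum *k*-section

Claude

*Autonomous unpublished manuscript*

**Abstract** De Klerk, Pasechnik, Sotirov and Dobre (Math Program 136:253–278, 2012) introduced a semidefinite programming bound for the maximum $k$-section problem. They showed that it is at least as strong as a bound of Karisch and Rendl for every $k\ge 2$, and as a bound of Poljak and Rendl for $k=2$. We give a short, self-contained proof of this theorem, which treats all $k\ge2$ together and uses only a Gram factorization and the Cauchy–Schwarz inequality. For $k=2$, the same factorization shows that their bound equals the Karisch–Rendl bound with all triangle inequalities through one vertex added.

**Keywords** Maximum bisection · Maximum section · Semidefinite programming · Gram matrices

**Mathematics Subject Classification** 90C22 · 90C27

## 1 Introduction

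Let a weighted graph on $n=km$ vertices be given, where $k,m\ge2$. A $k$-section divides the vertices into $k$ parts of size $m$, and its weight is the total weight of the edges between different parts. The maximum $k$-section problem asks for the largest such weight. It is NP-hard already for $k=2$ (*maximum bisection*) [6].

Two standard semidefinite programming (SDP) bounds for this problem are those of Poljak and Rendl [10], for $k=2$, and of Karisch and Rendl [8]. De Klerk, Pasechnik, Sotirov and Dobre [1] obtained a third by fixing one vertex in an SDP relaxation of the quadratic assignment problem (QAP) [2] and performing symmetry reduction. Their main result [1, Theorems 5 and 6] is that this bound dominates the other two.

The proof in [1] returns to the unreduced QAP relaxation, whose matrix variable has order $(n-1)^2$. A lemma of Povh and Rendl [11] on that relaxation is translated, through a coherent configuration, into eight identities for the reduced variables. Positive semidefiniteness then follows from two Schur complements and a criterion of Gijswijt [7]. The case $k=2$ is stated separately.

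Related comparisons are known for relaxations in which no vertex is fixed. Sotirov [12] proved that the Karisch–Rendl, vector lifting and QAP relaxations of $k$-section are equivalent, and Kuryatnikova, Sotirov and Vera [9] simplified the proof for the first two. To apply these results to the bound of [1], one must first lift its feasible points to one of the larger programs.

In this paper we argue directly from the constraints of the reduced program, and no result from the literature is needed. We use the same candidate matrix $Y$ as [1], but we do not compute its row sums. Instead we prove two inequalities, with $e$ the all-ones vector and $J=ee^T$:

$$
Y\succeq \tfrac1k J \qquad\text{and}\qquad e^TYe\le \tfrac1k n^2 .
$$

Each takes a few lines, and together they give both semidefiniteness and the row sums.

The ingredients have precedents. The two conditions above, the second with equality, occur in Sotirov's relaxation of graph partitioning [13], where their equivalence to the Karisch–Rendl constraints is shown for parts of equal size. The constraint $kY-J\succeq0$ is derived by related arguments in other settings in [14, Proposition 1] and [5, Theorem 4]. Our Lemma 1 is a Gram vector counterpart of identities of Wolkowicz and Zhao [15]. Our contribution is to see that this route may be followed entirely within the reduced program of [1].

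### 1.1 Outline

The three relaxations are stated in Sect. 2, and the dominance theorem is proved in Sect. 3. Section 4, which is not needed for that proof, describes the bound of [1] exactly in the case of bisection.

### 1.2 Notation

The orders of $e$, $J$ and the identity matrix $I$ will be clear from the context. We write $A\ge0$ if $A$ is entrywise nonnegative, and $A\succeq B$ or $B\preceq A$ if $A-B$ is symmetric and positive semidefinite. The vector of diagonal entries of $A$ is $\operatorname{diag}(A)$, and $\operatorname{Diag}(w)$ is the diagonal matrix with diagonal $w$.

The symmetric matrix of edge weights, whose entries may have either sign, is partitioned as

$$
W=\begin{pmatrix}0&w^T\\ w&\bar W\end{pmatrix}.
$$

Vertex 1 is the fixed vertex; it may be chosen arbitrarily. Vectors and matrices of order $n-1$ are indexed by $2,\dots,n$.

## 2 The SDP relaxations of maximum *k*-section

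The Karisch–Rendl relaxation, known as $k-GP_{R2}$, is

$$
\max\left\{\tfrac12\operatorname{trace}(W(J-Y))\ \middle|\ \operatorname{diag}(Y)=e,\ Ye=me,\ Y\succeq0,\ Y\ge0\right\}. \tag{1}
$$

For $k=2$, the Poljak–Rendl relaxation is

$$
\max\left\{\tfrac14\operatorname{trace}(W(J-Z))\ \middle|\ \operatorname{diag}(Z)=e,\ Ze=0,\ Z\succeq0\right\}. \tag{2}
$$

The relaxation of [1] has matrix variables $X_1,\dots,X_7$ of order $n-1$, and reads

$$
\max\ \operatorname{trace}(\operatorname{Diag}(w)X_5)+\tfrac12\operatorname{trace}\big(\bar W(X_3+X_4+X_7)\big) \tag{3}
$$

subject to

$$
X_1+X_5=I,\qquad \operatorname{trace}(X_2+X_3+X_4+X_6+X_7)=0,\qquad X_1,\dots,X_7\ge0, \tag{4}
$$

$$
\sum_{t=1}^7 e^TX_te=(n-1)^2, \tag{5}
$$

$$
\operatorname{trace}(X_1)=m-1,\qquad \operatorname{trace}(X_5)=(k-1)m, \tag{6}
$$

$$
X_3=X_4^T,\qquad \begin{pmatrix}X_1+X_2&X_3\\ X_4&X_5+X_6+X_7\end{pmatrix}\succeq0, \tag{7}
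$$

$$
X_2\preceq(m-2)X_1,\qquad X_6\preceq(m-1)X_5, \tag{8}
$$

$$
X_7\preceq(k-2)(X_5+X_6). \tag{9}
$$

Note that, by (4), *the matrices $X_1$ and $X_5$ are diagonal, and the other five have zero diagonal.*

For $k\ge3$ this is program (23) of [1] with the denominators cleared. In particular, the block matrix in [1] is obtained from that in (7) by multiplying on both sides by $\operatorname{Diag}\big((m-1)^{-1/2}I,\ ((k-1)m)^{-1/2}I\big)$, which does not affect semidefiniteness.

For $k=2$, constraint (9) says that $-X_7\succeq0$. Since $X_7$ has zero diagonal, this forces $X_7=0$, and what remains is the bisection program (18) of [1]. In the same way, (8) forces $X_2=0$ when $m=2$.

## 3 Comparison between the SDP bounds

We first factor the block matrix in (7). In an actual $k$-section, the vectors $u_i$ and $v_i$ below are the $0$–$1$ scalars that record whether vertex $i$ does, or does not, share a part with vertex 1.

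**Lemma 1** *Let $X_1,\dots,X_7$ satisfy (4), (5) and (7). Then $\sum_{t=1}^7X_t=J$. Moreover, there are matrices $U$ and $V$ and a unit vector $z$ such that*

$$
U^TU=X_1+X_2,\qquad U^TV=X_3,\qquad V^TV=X_5+X_6+X_7, \tag{10}
$$

$$
U+V=ze^T,\qquad U^Tz=\operatorname{diag}(X_1). \tag{11}
$$

*Proof* Write the block matrix in (7) as $(U\ \ V)^T(U\ \ V)$, which gives (10), and let $u_i$ and $v_i$ be the columns of $U$ and $V$. The Gram matrix of the vectors $u_i+v_i$ is $\sum_tX_t$. It has unit diagonal by (4), so each of its $(n-1)^2$ entries is at most 1. By (5), they all equal 1. Hence $\sum_tX_t=J$, and the vectors $u_i+v_i$ all equal one unit vector $z$. Finally,

$$
u_i^Tz=u_i^Tu_i+u_i^Tv_i=(X_1+X_2+X_3)_{ii}=(X_1)_{ii}. \qquad\square
$$

This is all the preparation that the main theorem requires.

**Theorem 1** ([1], Theorems 5 and 6) *Let $k,m\ge2$, and let $X_1,\dots,X_7$ be feasible for (3)–(9). Then*

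$$
Y:=\begin{pmatrix}1&\operatorname{diag}(X_1)^T\\ \operatorname{diag}(X_1)&X_1+X_2+X_5+X_6\end{pmatrix} \tag{12}
$$

*is feasible for (1), with the same objective value. If $k=2$, then $Z:=2Y-J$ is feasible for (2), again with the same objective value. Thus the relaxation (3)–(9) dominates (1) for all $k\ge2$, and dominates (2) for $k=2$.*

*Proof* By (4) we have $Y\ge0$ and $\operatorname{diag}(Y)=e$. Since $X_1+X_5=I$ and $\sum_tX_t=J$,

$$
J-Y=\begin{pmatrix}0&\operatorname{diag}(X_5)^T\\ \operatorname{diag}(X_5)&X_3+X_4+X_7\end{pmatrix},
$$

so $\frac12\operatorname{trace}(W(J-Y))$ is the objective in (3). It remains to show that $Y\succeq0$ and $Ye=me$.

Let $x=\binom{\xi}{y}$ with $\xi\in\mathbb R$ and $y\in\mathbb R^{n-1}$. With $U,V,z$ from Lemma 1, set $p:=\xi z+Uy$ and $q:=Vy$, so that $p+q=(e^Tx)z$. By (9) and (10) we have $V^TV\preceq(k-1)(X_5+X_6)$. Therefore

$$
x^TYx\ =\ \|p\|^2+y^T(X_5+X_6)y\ \ge\ \|p\|^2+\frac{\|q\|^2}{k-1}\ \ge\ \frac{\|p+q\|^2}{k}\ =\ \frac{(e^Tx)^2}{k}.
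$$

Here the first equality is the expansion of $\|p\|^2$ by (10) and (11). The second inequality is Cauchy–Schwarz: its two sides differ by $\|(k-1)p-q\|^2/(k(k-1))$. Thus $Y-\frac1kJ\succeq0$, and in particular $Y\succeq0$.

Next, (8) says that $X_1+X_2\preceq(m-1)X_1$ and $X_5+X_6\preceq mX_5$. As $X_1$ and $X_5$ are diagonal, with traces given by (6),

$$
e^TYe\ \le\ 1+2(m-1)+(m-1)^2+(k-1)m^2\ =\ km^2\ =\ \tfrac1k\,e^TJe .
$$

A positive semidefinite matrix $S$ with $e^TSe\le0$ satisfies $Se=0$. Taking $S=Y-\frac1kJ$ yields $Ye=me$.

If $k=2$, then $Z=2S$. Hence $Z\succeq0$ and $Ze=0$, while $\operatorname{diag}(Z)=e$ and $J-Z=2(J-Y)$. $\square$

Because the theorem preserves the objective value of every feasible point, it applies to minimum $k$-section as well.

## 4 The SDP bound for maximum bisection

For $k=2$, Lemma 1 also shows exactly what is gained by fixing a vertex. Consider the following inequalities, for all distinct $i,j\in\{2,\dots,n\}$:

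$$
Y_{1i}+Y_{1j}+Y_{ij}\ge1,\qquad Y_{1j}+Y_{ij}\le1+Y_{1i},\qquad Y_{1i}+Y_{1j}\le1+Y_{ij}. \tag{13}
$$

These are the triangle inequalities through vertex 1. In the terminology of [1], they are the independent set and MET inequalities that involve this vertex.

The change of variables below is the classical one between cuts and Boolean quadrics [4]. A similar elimination of blocks is carried out in [14, Theorem 3] for a relaxation without a fixed vertex. The interplay between constraints like (8) and row sums also appears in [3, Sect. 4.3.2].

**Theorem 2** *Let $k=2$ and $m\ge2$. The matrices (12) that arise from feasible points of (3)–(9) are precisely the feasible points of (1) that satisfy (13). Consequently, the bound (3) equals the bound (1) with the constraints (13) added.*

*Proof* One computation serves both directions. Suppose that $2Y-J$ is the Gram matrix of unit vectors $g_1,\dots,g_n$, and that

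$$
u_i=\tfrac12(g_1+g_i),\qquad v_i=\tfrac12(g_1-g_i)\qquad(i=2,\dots,n). \tag{14}
$$

Then, for all $i,j\ge2$,

$$
\begin{aligned}
2u_i^Tu_j&=Y_{1i}+Y_{1j}+Y_{ij}-1,\\
2u_i^Tv_j&=1+Y_{1i}-Y_{1j}-Y_{ij},\\
2v_i^Tv_j&=1+Y_{ij}-Y_{1i}-Y_{1j}.
\end{aligned}\tag{15}
$$

For $i\ne j$, the right-hand sides are the slacks in (13).

Let $X_1,\dots,X_7$ be feasible, so that $X_7=0$ and $Y$ is feasible for (1). With the vectors of Lemma 1, put $g_1:=z$ and $g_i:=u_i-v_i$. Then (14) holds, and for $i,j\ge 2$,

$$
g_1^Tg_i=2z^Tu_i-1=2Y_{1i}-1,\qquad g_i^Tg_j=2(u_i^Tu_j+v_i^Tv_j)-1=2Y_{ij}-1.
$$

Thus (15) applies. Its left-hand sides are nonnegative by (4) and (10), which proves (13).

Conversely, let $Y$ be feasible for (1) and satisfy (13). The matrix $2Y-J$ annihilates $e$ and agrees with $2Y$ on $e^\perp$. It is therefore the Gram matrix of unit vectors $g_1,\dots,g_n$ with sum zero. Define the columns of $U$ and $V$ by (14). Let $X_1$ and $X_2$ be the diagonal and off-diagonal parts of $U^TU$, and let $X_5$ and $X_6$ be those of $V^TV$. Set $X_3=X_4^T=U^TV$ and $X_7=0$.

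Constraints (7) and (9) are immediate, and (5) holds since $U+V=g_1e^T$. For $i=j$, the identities (15) give $\|u_i\|^2=Y_{1i}$, $u_i^Tv_i=0$ and $\|v_i\|^2=1-Y_{1i}$. Together with (13), this yields (4). Next,

$$
Ue=(m-1)g_1,\qquad Ve=mg_1,\qquad U^Tg_1=\operatorname{diag}(X_1),\qquad V^Tg_1=\operatorname{diag}(X_5).
$$

These relations imply (6), as well as $X_2e=(m-2)\operatorname{diag}(X_1)$ and $X_6e=(m-1)\operatorname{diag}(X_5)$. So $(m-2)X_1-X_2$ and $(m-1)X_5-X_6$ are Laplacian matrices of graphs with nonnegative weights, and (8) follows. Finally, (15) shows that (12) returns the given matrix $Y$. The objective values agree by Theorem 1. $\square$

In particular, for bisection the relaxation $2-GP_{R3}$ of [8], which imposes the MET and independent set inequalities on all triples of vertices, always dominates (3)–(9). This agrees with the numerical results in [1, Table 1].

## 5 Conclusion

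For every $k\ge2$, the dominance theorem of [1] follows from a Gram factorization of one constraint, one application of the Cauchy–Schwarz inequality, and one estimate of a sum of entries. The QAP relaxation and its symmetry reduction explain where the bound comes from, but they are not needed to compare it with the earlier bounds.
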